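# A SINGLE KERNEL FOR DENSITY DERIVATIVE ESTIMATION UNDER LIPSCHITZ CONDITIONS OF ALL ORDERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Mynbaev, Martins-Filho and Aipenova (2016) estimate the $m$th derivative of a density with bias $O(h^{2k})$ from a bound on its centered difference of order $2k$. Their kernel depends on $k$, and they leave the choice of $k$ open. We show that no choice is needed. One Schwartz kernel attains their bias bound for every $k$ and $m$, for bounded densities with a bounded and continuous $m$th derivative. Where the difference quotient converges, its bias is $o(h^{2k})$ and asymptotic normality requires no undersmoothing. Given an upper bound on the density, a data-driven bandwidth attains the optimal adaptive pointwise rate for every order. Gaussian-based kernels and smooth band-limited flat-top kernels are shown to fail the bias bound for some orders. The construction uses the classical zero-free region of the Riemann zeta function.*

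**Keywords:** Nonparametric derivative estimation; Lipschitz conditions; infinite-order kernels; Mellin transform

**AMS-MS classifications:** 62G07; 62G20

**JEL classifications:** C14

## 1. INTRODUCTION

Suppose that $X_1,\dots,X_n$ are independent with density $f$ on $\mathbb R$, and fix an integer $m\ge0$. A kernel $M$ and a bandwidth $h>0$ give the estimator of $f^{(m)}(x)$ studied by Bhattacharya (1967),

$$\hat f_h^{(m)}(x)=\frac1{nh^{m+1}}\sum_{j=1}^nM^{(m)}\Big(\frac{x-X_j}{h}\Big).\tag{1}$$

Its bias is usually controlled by a Taylor expansion of $f^{(m)}$ and a kernel with vanishing moments (Singh, 1977; Wand & Schucany, 1990). Kernels of infinite order serve for expansions of every length (Devroye, 1992; Politis & Romano, 1999). Glad, Hjort, and Ushakov (2026) treat derivative estimation with the sinc kernel.

Mynbaev and Martins-Filho (2010) replaced the expansion by a weaker requirement, a bound on the centered difference of order $2k$ at $x$. Mynbaev, Martins-Filho, and Aipenova (2016), henceforth MMA, carried this over to derivatives. Their central result, Theorem 3, gives bias $O(h^{2k})$ for a kernel $M_k$ built for that value of $k$. They close by asking how $k$ should be selected.

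The question is harder than for Taylor expansions, because these conditions are not nested and a larger $k$ can give a worse rate. Existing selection methods address other problems. Hall and Marron (1988) choose the order of a kernel for integrated loss. The pointwise inequalities of Goldenshluger and Lepski (2008, 2014) involve averages of the bias over neighboring points, whereas the condition of MMA controls the bias at $x$ only.

In this paper, we construct one kernel for which the bound of MMA holds for all $k$, with no loss in rate (Theorem 2). To our knowledge, no such kernel was known. It rests on a criterion, in terms of complex zeros of the Mellin transform, for a kernel to satisfy the bound (Theorem 1). The same criterion shows that standard higher-order and infinite-order kernels do not satisfy it for all $k$ (Theorem 7).

Comparing averaging methods through divisibility of their transforms is an idea of Wiener (1932), brought into approximation theory by Shapiro (1968). Our bandwidth rule is that of Lepski (1990), and our lower bounds use the argument of Brown and Low (1996). The new elements are the criterion, the location of the relevant zeros uniformly in $k$, and the resulting kernel.

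Section 2 constructs the kernel and bounds its bias. Section 3 covers mean squared error, bandwidth choice and asymptotic normality. Section 4 makes the comparison with existing kernels, and Section 5 concludes. The appendix holds the lemmas and proofs.

## 2. A KERNEL FOR ALL ORDERS AND ITS BIAS

For $k\ge1$, put $c_{k,s}=(-1)^{s+k}\binom{2k}{k+s}$, $\lambda_{k,s}=-c_{k,s}/c_{k,0}$ and

$$\Delta_t^{2k}g(x)=\sum_{s=-k}^kc_{k,s}\,g(x+st).$$

From an even integrable seed $K$ with integral one, MMA form the kernel

$$M_k(u)=2\sum_{s=1}^k\frac{\lambda_{k,s}}sK\Big(\frac us\Big).\tag{2}$$

We write $B_h(x)=E\hat f_h^{(m)}(x)-f^{(m)}(x)$ and use two assumptions.

**Assumption 1.** *The density $f$ has $m$ continuous derivatives, and $f$ and $f^{(m)}$ are bounded.*

**Assumption 2.** *For some $k\ge1$ and $\beta>0$,*
$$H_{k,\beta}(x)=\sup_{0<t\le1}t^{-\beta}\,|\Delta_t^{2k}f^{(m)}(x)|<\infty.$$

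The Lipschitz condition of MMA is the case $\beta=2k$. Indeed, if it holds with constant $H$ and radius $\varepsilon$, then $H_{k,2k}(x)\le H+4^k\|f^{(m)}\|_\infty\varepsilon^{-2k}$.

By a *smooth kernel* we mean a real, even Schwartz function with integral one. For such a kernel $M$, define

$$F(z)=\int_{\mathbb R}M(u)|u|^z\,du\quad(\operatorname{Re}z>-1),\qquad P_k(z)=2\sum_{s=1}^k\lambda_{k,s}s^z.$$

Both functions equal one at $z=0$. The transform of $M_k$ is $P_k$ times the transform of its seed. Also, for $\operatorname{Re}z>0$,

$$\Delta_t^{2k}|\cdot|^z(0)=-c_{k,0}P_k(z)\,t^z.\tag{3}$$

Thus every zero of $P_k$ in the right half-plane gives a function that the difference does not detect. The zeros $2,4,\dots,2k-2$ correspond to the usual moment conditions. The first theorem shows that the complex zeros matter equally.

**Theorem 1.** *Let $M$ be a smooth kernel, $k\ge1$ and $0<\beta_0\le\infty$.*

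*(a) Suppose that $F/P_k$ has no pole in $0<\operatorname{Re}z<\beta_0$. For each $\beta\in(0,\beta_0)$ there is a constant $C$, depending only on $M$, $k$ and $\beta$, such that under Assumption 1*

$$|B_h(x)|\le C\big(H_{k,\beta}(x)+\|f^{(m)}\|_\infty\big)h^\beta\quad\text{for all }x\in\mathbb R,\ h>0.\tag{4}$$

*If, in addition, $t^{-\beta}\Delta_t^{2k}f^{(m)}(x)\to\ell\in\mathbb R$ as $t\downarrow0$, then*

$$h^{-\beta}B_h(x)\to-\frac{\ell}{c_{k,0}}\,\frac F{P_k}(\beta)\quad\text{as }h\downarrow0.\tag{5}$$

*(b) Suppose that $F/P_k$ has a pole at $a$, with $\operatorname{Re}a>0$. For every $m$ there is a density that satisfies Assumption 1, is infinitely differentiable off the origin, and has $\Delta_t^{2k}f^{(m)}(0)=0$ for $0<t\le1/k$, while*

$$\limsup_{h\downarrow0}h^{-\operatorname{Re}a}|B_h(0)|>0.$$

Hence (4) holds for all $\beta<\beta_0$ if and only if $F/P_k$ has no pole in $0<\operatorname{Re}z<\beta_0$. The density in (b) satisfies the Lipschitz condition of order $2k$ at every point. Eq. (5) recovers the leading term in Theorem 4 of MMA from the existence of a single limit, where they require $2k$ further derivatives.

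Finitely many orders can be accommodated by iterating (2), which multiplies the corresponding $P_k$. This does not extend to all orders, since $P_k$ converges to a nonconstant function as $k\to\infty$. If the zeros of the $P_k$ accumulated at a point with $\operatorname{Re}z>-1$, no transform $F$ could vanish at all of them. Lemma 1 shows that the zeta function determines where they accumulate, and this leads to the main result.

**Theorem 2.** *There is a smooth kernel $M$, depending on none of $m$, $k$, $\beta$ and $f$, with the following properties.*

*(a) Under Assumption 1, the bound (4) holds for every $m\ge0$, $k\ge1$ and $\beta>0$.*

*(b) Under Assumption 1, if $t^{-2k}\Delta_t^{2k}f^{(m)}(x)$ has a finite limit as $t\downarrow0$, then $B_h(x)=o(h^{2k})$.*

*(c) For every $k$, $M$ has the form (2) for an integrable seed whose absolute moments are all finite.*

Part (a) gives the bias bound of Theorem 3 of MMA for all $k$ at once. The hypothesis of (b) is weaker than their Assumption 4, under which their own bias is generally of exact order $h^{2k}$.

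The kernel is given by

$$M(u)=\frac1{4\pi i}\int_{\operatorname{Re}z=0}F(z)|u|^{-z-1}dz,\qquad F(z)=e^{z^6}\prod_{a\in Z}\Big(1-\frac za\Big)\exp\Big(\sum_{j=1}^4\frac{z^j}{ja^j}\Big).\tag{6}$$

Here $Z$ consists of the points $a$ such that $P_k(a)=0$ and $\operatorname{Re}a>-1/k$ for some $k$. Each point is repeated according to its largest multiplicity among those $k$.

The seeds in (c) need not be bounded, which is harmless because the estimator uses only $M$. The next theorem shows that this cannot be avoided. Its second part is reminiscent of the closure criterion of Beurling (1955), and nothing else in the paper depends on it.

**Theorem 3.** *For $1<p\le\infty$, let $(S_p)$ be the statement that some smooth kernel has the form (2) for every $k$, with seeds in $L_1\cap L_p$.*

*(a) $(S_p)$ is false for $p>2$.*

*(b) $(S_p)$ is true for all $p\in(1,2)$ if and only if the Riemann hypothesis holds.*

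## 3. ASYMPTOTIC CHARACTERIZATION OF THE ESTIMATOR

In this section the estimator (1) uses the kernel of Theorem 2, and $x$ is fixed. Let $\mathcal F(k,\beta,D)$ be the set of densities satisfying Assumption 1 for which $\|f\|_\infty$, $\|f^{(m)}\|_\infty$ and $H_{k,\beta}(x)$ are at most $D$. Put $r(\beta)=2\beta/(2\beta+2m+1)$.

### 3.1. Mean Squared Error

Ignorance of $k$ costs nothing in rate, not even a logarithm.

**Theorem 4.** *Let $\beta>0$ and $h=n^{-1/(2\beta+2m+1)}$. For every $k$ and $D$,*

$$\sup_{f\in\mathcal F(k,\beta,D)}E\big(\hat f_h^{(m)}(x)-f^{(m)}(x)\big)^2=O(n^{-r(\beta)}).$$

*If $D$ is large enough, depending on $k$, $\beta$ and $m$, no estimator has a maximal risk of smaller order.*

### 3.2. Bandwidth Choice

Only the bandwidth is left to choose. Suppose that a bound $D\ge\|f\|_\infty$ is available and $n\ge3$. Let $\mathcal H=\{2^{-j}:j\ge0,\ 2^{-j}\ge n^{-1}\log n\}$, $q=2m+4$ and

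$$s(h)=\big(\sqrt{2qD}\,\|M^{(m)}\|_2+2q\|M^{(m)}\|_\infty\big)\Big(\frac{\log n}{nh^{2m+1}}\Big)^{1/2}.$$

Define $\hat h$ as the largest $h\in\mathcal H$ such that $|\hat f_h^{(m)}(x)-\hat f_t^{(m)}(x)|\le4s(t)$ for all $t\in\mathcal H$ with $t\le h$.

**Theorem 5.** *(a) For every $k\ge1$ and $\beta>0$,*

$$\sup_{f\in\mathcal F(k,\beta,D)}E\big(\hat f_{\hat h}^{(m)}(x)-f^{(m)}(x)\big)^2=O\big((\log n/n)^{r(\beta)}\big).$$

*(b) Let $\varphi$ be a smooth, compactly supported density equal to $1/8$ on $[x-2,x+2]$. Suppose that an estimator has mean squared error $O(n^{-\rho})$ at $\varphi$ for some $\rho>r(\beta)$. If $D$ is large enough, depending on $k$, $\beta$, $m$ and $\varphi$, its maximal risk over $\mathcal F(k,\beta,D)$ is at least $c(\log n/n)^{r(\beta)}$ for some $c>0$ and all large $n$.*

The density $\varphi$ satisfies Assumption 2 for every $k$ and $\beta$. The logarithm in (a) is therefore unavoidable when $\beta$ is unknown.

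### 3.3. Asymptotic Normality

**Theorem 6.** *Let Assumption 1 hold, with $f(x)>0$, $h\to0$ and $nh\to\infty$. Suppose that either*

*(i) Assumption 2 holds and $nh^{2\beta+2m+1}\to0$, or*

*(ii) for some $k$, $t^{-2k}\Delta_t^{2k}f^{(m)}(x)$ has a finite limit as $t\downarrow0$ and $nh^{4k+2m+1}$ is bounded.*

*Then*

$$(nh^{2m+1})^{1/2}\big(\hat f_h^{(m)}(x)-f^{(m)}(x)\big)\xrightarrow{d}N\big(0,\ f(x)\|M^{(m)}\|_2^2\big).$$

Case (i) extends Theorem 6 of MMA to all $k$ with one kernel. Case (ii) admits bandwidths of their optimal order $n^{-1/(4k+2m+1)}$, which their theorem excludes.

## 4. COMPARISON WITH EXISTING KERNELS

We begin with the kernels $M_k$. One has

$$P_2(z)=\frac{4-2^z}3,\qquad P_3(z)=\frac{15-6\cdot2^z+3^z}{10}.$$

At $a=2+2\pi i/\log2$, $P_2(a)=0$ but $P_3(a)=\frac9{10}(e^{2\pi i\log_23}-1)\ne0$. The transform of the Gaussian density, $2^{z/2}\Gamma((z+1)/2)/\sqrt\pi$, has no zeros. By Theorem 1(b), some density satisfies the Lipschitz condition of order 4 while the bias of $M_3$ with Gaussian seed is not even $o(h^2)$. Overstating $k$ can therefore spoil the rate.

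Classical kernels also fail, whatever their order.

**Theorem 7.** *Fix $m\ge0$.*

*(a) Let $M$ be a smooth kernel equal to an even polynomial times the Gaussian density. For every $\delta>0$, there is a density satisfying Assumption 1 and the Lipschitz condition of order 14 at every point, for which $B_h(0)$ is not $O(h^\delta)$.*

*(b) Let $M$ be a smooth kernel whose Fourier transform has compact support and equals one near the origin. For every sufficiently large $k$, there is a density satisfying Assumption 1 and the Lipschitz condition of order $2k$ at every point, for which $B_h(0)$ is not $O(h^{2k})$.*

On the class in (a), Gaussian-based kernels guarantee no polynomial order of bias, while the kernel (6) guarantees $O(h^{14})$.

## 5. CONCLUSION

A single kernel satisfies the bias bound of MMA for every order. This removes the choice of $k$ from their theory and reduces adaptive estimation to the choice of a bandwidth.

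The result has two limits. First, the gain over infinite-order kernels concerns individual points and worst-case pointwise risk. If the Lipschitz condition of order $2k$ holds everywhere, a Taylor expansion of that order exists almost everywhere (Marcinkiewicz & Zygmund, 1936), and we claim no gain in integrated error. Second, we have not evaluated the constants for (6) or studied it in finite samples. Theorem 1 describes the constraints within which a numerically convenient kernel could be sought.

## APPENDIX A: LEMMAS AND PROOFS

We write $z=\sigma+iy$, and $\int_{(\sigma)}$ for an upward integral along a vertical line. Constants $c,C>0$ may change from line to line. Put

$$\gamma(z)=\frac2\pi\Gamma(1+z)\sin\frac{\pi z}2.$$

In $\sigma>-1$ this function is analytic, and its only zeros are simple ones at $0,2,4,\dots$. We use the classical integral

$$|u|^z=\gamma(z)\int_0^\infty(1-\cos u\omega)\,\omega^{-z-1}d\omega,\qquad0<\sigma<2.\tag{A.1}$$

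**Lemma 1.** *(a) For $k\ge25$ and $-1<\sigma<\sqrt k-3$,*

$$P_k(z)=2\gamma(z)\pi^{-z}\big[(1-2^{-1-z})\zeta(1+z)+\epsilon_k(z)\big],$$

*where $\epsilon_k$ is analytic and $|\epsilon_k(z)|\le C(1+|z|)^2/k$, with $C$ absolute.*

*(b) For all large $k$, the only zeros of $P_k$ with $\sigma\ge-1/k$ and $|z|\le k^{1/3}$ are simple zeros at positive even integers.*

**Proof.** (a) Since $2\sum_{s\ge1}\lambda_{k,s}=1$, the binomial theorem gives

$$2\sum_{s=1}^k\lambda_{k,s}(1-\cos s\omega)=4^k\binom{2k}k^{-1}\sin^{2k}\frac\omega2=:S_k(\omega).$$

The function $S_k$ has period $2\pi$ and mean one. Let $V$ have the symmetric density $\frac12S_k(\pi+\pi v)$ on $(-1,1)$. Apply (A.1) and split the integral at the multiples of $2\pi$. For $0<\sigma<2$ this gives

$$P_k(z)=2\gamma(z)\pi^{-z}\sum_{j\text{ odd}}E(j+V)^{-z-1},$$

where $j$ runs over the positive odd integers. As $\sum_{j\text{ odd}}j^{-z-1}=(1-2^{-1-z})\zeta(1+z)$, the stated formula holds with

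$$\epsilon_k(z)=\sum_{j\text{ odd}}\big[E(j+V)^{-z-1}-j^{-z-1}\big].$$

By Taylor's formula and $EV=0$, the $j$th term is at most

$$\tfrac12|z+1||z+2|\,E\big[V^2(j-|V|)^{-\sigma-3}\big]$$

in modulus. For $-1<\sigma<\sqrt k-3$, we have $(j-|V|)^{-\sigma-3}\le Cj^{-2}(1-|V|)^{-\sqrt k}$.

The inequalities $\cos(\pi v/2)\le1-v^2$ and $\binom{2k}k\ge4^k/(2\sqrt k)$ bound the density of $V$ by $\sqrt k(1-v^2)^{2k}$. Moreover,

$$(1-|v|)^{-\sqrt k}=(1+|v|)^{\sqrt k}(1-v^2)^{-\sqrt k}\le e^{\sqrt k|v|}(1-v^2)^{-k}.$$

Consequently,

$$E\big[V^2(1-|V|)^{-\sqrt k}\big]\le\sqrt k\int_{\mathbb R}v^2e^{\sqrt k|v|-kv^2}dv=\frac Ck.$$

The series for $\epsilon_k$ therefore converges locally uniformly in the stated strip and obeys the bound. The formula extends to that strip by analytic continuation.

(b) There are $c,C>0$ such that

$$|1/\zeta(1+z)|\le C\log(|y|+4)\quad\text{for }\sigma\ge-c/\log(|y|+4)$$

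(Montgomery & Vaughan, 2007, Theorem 6.7). For large $k$ this covers the region in (b). There $|(1-2^{-1-z})\zeta(1+z)|\ge c/\log k$, whereas $|\epsilon_k(z)|\le Ck^{-1/3}$. The bracket in (a) thus has no zero in the region. Its pole at the origin cancels the zero of $\gamma$ there, and the other zeros of $\gamma$ remain. ■

We say that a function on an open vertical strip *decays rapidly* if it is $O(|y|^{-N})$ as $|y|\to\infty$ for every $N$, uniformly for $\sigma$ in compact sets. Integration by parts shows that the transform $F$ of a smooth kernel decays rapidly in $\sigma>-1$.

**Lemma 2.** *Let $\Phi$ be analytic and rapidly decaying in an open vertical strip. If $\Phi/P_k$ has no pole there, it also decays rapidly.*

**Proof.** Fix a compact interval $I$ of abscissas and a number $\delta>0$ smaller than its distance to the boundary of the strip. We claim that, for some $c>0$, every $z$ with $\sigma\in I$ is the center of a circle of radius at most $\delta$ on which $|P_k|\ge c$.

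Otherwise there are points $z_j$ for which this fails with $c=1/j$. For each $s$, the numbers $s^{z_j}$ stay in a compact subset of $\mathbb C\setminus\{0\}$. Along a subsequence, $P_k(z_j+\cdot)$ therefore converges locally uniformly to a nonzero entire function. That function has no zero on some circle about the origin of radius at most $\delta$, which is a contradiction.

The lemma follows from the maximum principle for $\Phi/P_k$ on these circles. ■

For the examples we take $x=0$ and $\varphi$ as in Theorem 5(b). Let $\chi$ be a smooth function equal to one on $[-1,1]$ and supported in $[-2,2]$. Let $\eta$ be a smooth density supported in $[1,2]$. For continuous $g$, let $I^mg$ be its $m$-fold integral from the origin, and put

$$\mathcal Tg=\chi I^mg-\eta\int\chi I^mg.$$

Then $\mathcal Tg$ is supported in $[-2,2]$, has integral zero, and has $m$th derivative $g$ on $[-1,1]$. In particular, $\varphi+\varepsilon\mathcal Tg$ is a density for real $g$ and small $\varepsilon>0$.

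**Proof of Theorem 1.** (a) Assume $H_{k,\beta}(x)<\infty$, since otherwise there is nothing to prove. Put $g=f^{(m)}$ and $G(t)=\frac12[g(x+t)+g(x-t)]-g(x)$. Integration by parts gives

$$B_h(x)=2\int_0^\infty M(u)G(hu)\,du.$$

Let $G_0=G\,1_{(0,1]}$, and let $b(h)$ be the same integral with $G_0$ in place of $G$. For every $N>0$,

$$|B_h(x)-b(h)|\le4\|g\|_\infty h^N\int_0^\infty|M(u)|u^Ndu.\tag{A.2}$$

Define $Q(t)=2\sum_{s=1}^k\lambda_{k,s}G_0(st)$. It equals $-\Delta_t^{2k}g(x)/c_{k,0}$ for $t\le1/k$ and vanishes for $t>1$. Hence

$$|Q(t)|\le C\big(H_{k,\beta}(x)+\|g\|_\infty\big)t^\beta\,1_{(0,1]}(t).\tag{A.3}$$

Consider the transforms

$$\tilde G(z)=\int_0^1G(t)t^{-z-1}dt,\qquad\tilde Q(z)=\int_0^1Q(t)t^{-z-1}dt.$$

They are analytic for $\sigma<0$ and $\sigma<\beta$, respectively, and bounded on closed substrips. A change of variables gives $\tilde Q=P_k\tilde G$ for $\sigma<0$. By Mellin inversion and Fubini's theorem,

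$$b(h)=\frac1{2\pi i}\int_{(-1/2)}F(z)\tilde G(z)h^zdz=\frac1{2\pi i}\int_{(-1/2)}\frac{F(z)\tilde Q(z)}{P_k(z)}h^zdz.$$

The meromorphic function $F\tilde Q/P_k$ has no pole in $-1<\sigma<0$, where it equals $F\tilde G$. It has none in $0<\sigma<\beta$, by hypothesis. Since $G(t)\to0$ as $t\downarrow0$, we have $|\sigma\tilde G(\sigma+iy)|\to0$ as $\sigma\uparrow0$, and this excludes poles on $\sigma=0$. By Lemma 2, the line of integration may be moved to $\sigma=\beta/2$.

For $0<\sigma<\beta_0$, put

$$W(u)=\frac1{2\pi i}\int_{(\sigma)}\frac{F(z)}{P_k(z)}u^{-z-1}dz,\qquad u>0.$$

By Lemma 2, $W$ does not depend on $\sigma$, and $|W(u)|\le C_\sigma u^{-\sigma-1}$ for every such $\sigma$. Using one $\sigma$ below $\beta$ and one above it, we see that $\int_0^\infty|W(u)|u^\beta du<\infty$. Mellin inversion gives $\int_0^\infty W(u)u^\beta du=(F/P_k)(\beta)$. Fubini's theorem on the line $\sigma=\beta/2$ yields

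$$b(h)=\int_0^\infty W(u)Q(hu)\,du.\tag{A.4}$$

Eqs. (A.2)–(A.4), with $N=\beta$, prove (4). Under the additional hypothesis, $h^{-\beta}Q(hu)\to-\ell u^\beta/c_{k,0}$ for each $u$. Dominated convergence in (A.4), together with (A.2) for some $N>\beta$, proves (5).

(b) Let $\nu\ge0$ be the order of vanishing of $F$ at $a$. Then $P_k$ vanishes at $a$ to an order greater than $\nu$. Put $g_a(u)=|u|^a(\log|u|)^\nu$, with $g_a(0)=0$. Differentiating (3) $\nu$ times in $z$ gives $\Delta_t^{2k}g_a(0)=0$ for all $t>0$. On the other hand,

$$\int M(u)g_a(hu)\,du=\partial_z^\nu\big[F(z)h^z\big]_{z=a}=F^{(\nu)}(a)h^a,\qquad F^{(\nu)}(a)\ne0.$$

So either $g=\operatorname{Re}g_a$ or $g=\operatorname{Im}g_a$ satisfies

$$\limsup_{h\downarrow0}h^{-\operatorname{Re}a}\Big|\int M(u)g(hu)\,du\Big|>0.$$

Take $f=\varphi+\varepsilon\mathcal Tg$. The function $f^{(m)}-f^{(m)}(0)-\varepsilon g$ vanishes on $[-1,1]$ and grows at most polynomially. Its contribution to $B_h(0)$ is $O(h^N)$ for every $N$. Thus $f$ has all the stated properties. ■

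**Proof of Theorem 2.** We first count the points of $Z$ in $|z|\le R$, for $R\ge2$. Since $P_k(0)=1$ and $|P_k(z)|\le2k^{1+|z|}$, Jensen's formula shows that $P_k$ has at most $CR\log(k+1)$ zeros in this disc.

By Lemma 1(b), there is a $k_0$ such that the orders $k>\max(k_0,R^3)$ contribute only simple zeros at even integers. The disc therefore contains at most $CR^4\log R$ points of $Z$, counted with multiplicity. As $0\notin Z$, it follows that

$$\sum_{a\in Z}|a|^{-5}<\infty.$$

Each factor of the product in (6) has modulus at most $\exp(C|z/a|^5)$. The product is thus entire, vanishes on $Z$ with the prescribed multiplicities, and is bounded by $\exp(C|z|^5)$. Since $\operatorname{Re}z^6=-y^6+O(y^4)$ as $|y|\to\infty$ with $\sigma$ bounded, we obtain

$$|F(z)|\le Ce^{-y^6/2}$$

in every vertical strip of finite width. Also $F(0)=1$ and $F(\bar z)=\overline{F(z)}$.

The function $M$ in (6) is therefore real and even, and the line of integration can be moved to any abscissa. This gives $|M^{(j)}(u)|\le C_{j,\sigma}|u|^{-\sigma-1-j}$ for all $j\ge0$ and all real $\sigma$. With $M(0)=0$, $M$ is a Schwartz function. By Mellin inversion its transform is $F$, so its integral is one.

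For every $k$, the quotient $F/P_k$ has no pole in $\sigma>-1/k$. Part (a) follows from Theorem 1(a) with $\beta_0=\infty$.

By (3), $P_{k+1}(2k)=0$ and $P_k(2k)=-(2k)!/c_{k,0}\ne0$. Hence $(F/P_k)(2k)=0$, and (5) gives part (b).

For part (c), put

$$K_k(u)=\frac1{4\pi i}\int_{(\sigma)}\frac{F(z)}{P_k(z)}|u|^{-z-1}dz,\qquad\sigma>-\frac1k.\tag{A.5}$$

By Lemma 2, $|K_k(u)|\le C_\sigma|u|^{-\sigma-1}$ for every such $\sigma$. Thus $K_k$ is integrable, has finite absolute moments, and has integral $(F/P_k)(0)=1$. Substituting (A.5) in (2) multiplies the integrand by $P_k(z)$ and returns $M$. ■

**Proof of Theorem 3.** We first show that $(S_p)$ fails if $\zeta(1+a)=0$ for some $a$ with $1/p-1<\operatorname{Re}a<0$.

By Hölder's inequality, the transform of a seed in $L_1\cap L_p$ is analytic in the strip $1/p-1<\sigma<0$. Under $(S_p)$, $F$ therefore vanishes at every zero of every $P_k$ in that strip. By Lemma 1(a) and Hurwitz's theorem, $P_k$ has zeros $a_k\to a$.

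The identity $(k^2-s^2)\lambda_{k,s}=k^2\lambda_{k-1,s}$ gives

$$k^2\big[P_k(z)-P_{k-1}(z)\big]=P_k(z+2).$$

By Lemma 1(b), $P_k(a+2)\ne0$ for large $k$. So $P_k(a)$ and $P_{k-1}(a)$ cannot both vanish, and $a_k\ne a$ for infinitely many $k$. The zeros of $F$ then accumulate at $a$, which contradicts $F(0)=1$.

Since $\zeta$ has zeros with real part $1/2$, this proves (a). If the Riemann hypothesis is false, $\zeta$ has a zero with real part in $(1/2,1)$, so $(S_p)$ fails for some $p<2$.

Now assume the Riemann hypothesis, and fix $p\in(1,2)$ and $\theta\in(1-1/p,1/2)$. Then $|1/\zeta(1+z)|\le C(1+|y|)^{1/2}$ for $\sigma\ge-\theta$ (Titchmarsh, 1986, Section 14.2). On $|z|\le k^{1/3}$, the main term in the bracket of Lemma 1(a) is therefore at least $ck^{-1/6}$ in modulus. Hence Lemma 1(b) holds with $-\theta$ in place of $-1/k$.

Repeat the proof of Theorem 2 with this replacement. The seeds (A.5) satisfy $|K_k(u)|\le C_\sigma|u|^{-\sigma-1}$ for all $\sigma>-\theta$, and so belong to $L_1\cap L_p$. ■

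**Proof of Theorem 4.** The variance is at most $D\|M^{(m)}\|_2^2/(nh^{2m+1})$. Together with (4), this gives the upper bound.

For the lower bound, take $x=0$. Let $\psi=\mathcal T1$, so that $\psi^{(m)}=1$ on $[-1,1]$, and put

$$f_1(u)=\varphi(u)+h^{\beta+m}\psi(u/h).$$

For small $h$ this is a density, and $f_1^{(m)}(0)-\varphi^{(m)}(0)=h^\beta$. The difference of order $2k$ of $h^\beta\psi^{(m)}(\cdot/h)$ at the origin vanishes for $t\le h/k$. For larger $t$ it is at most $Ch^\beta\le C(kt)^\beta$. Hence $\varphi$ and $f_1$ belong to $\mathcal F(k,\beta,D)$ when $D$ is large enough.

The likelihood ratio $\Lambda$ of the two samples satisfies

$$E_\varphi\Lambda^2=\Big(1+\int\frac{(f_1-\varphi)^2}\varphi\Big)^n\le\exp\big(8\|\psi\|_2^2\,nh^{2\beta+2m+1}\big).$$

For an estimator $T$, let $R_0$ and $R_1$ be its root mean squared errors at $\varphi$ and $f_1$. By the Cauchy–Schwarz inequality,

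$$h^\beta\le E_{f_1}|T-f_1^{(m)}(0)|+E_{f_1}|T-\varphi^{(m)}(0)|\le R_1+R_0\exp\big(4\|\psi\|_2^2\,nh^{2\beta+2m+1}\big).\tag{A.6}$$

The choice $h=n^{-1/(2\beta+2m+1)}$ completes the proof. ■

**Proof of Theorem 5.** (a) Let $\Omega$ be the event that $|\hat f_h^{(m)}(x)-E\hat f_h^{(m)}(x)|\le s(h)$ for all $h\in\mathcal H$. The summands $h^{-m-1}M^{(m)}((x-X_j)/h)$ have second moment at most $D\|M^{(m)}\|_2^2h^{-2m-1}$ and modulus at most $\|M^{(m)}\|_\infty h^{-m-1}$. Since $nh\ge\log n$ on $\mathcal H$, Bernstein's inequality gives

$$P(\Omega^c)\le2|\mathcal H|n^{-q}\le2n^{-2m-3}.$$

By Theorem 2, $|B_h(x)|\le C_1h^\beta$ throughout $\mathcal F(k,\beta,D)$. Let $h_*$ be the largest $h\in\mathcal H$ with $C_1h^\beta\le s(h)$. For large $n$ it exists and has exact order $(\log n/n)^{1/(2\beta+2m+1)}$.

On $\Omega$, every $t\in\mathcal H$ with $t\le h_*$ satisfies $|\hat f_t^{(m)}(x)-f^{(m)}(x)|\le2s(t)$. Since $s$ is decreasing, $\hat h\ge h_*$, and the error of the selected estimator is at most $4s(h_*)+2s(h_*)$. On $\Omega^c$ the error is at most $Cn^{m+1}$, which adds $O(1/n)$ to the mean squared error. Finally, $s(h_*)^2=O((\log n/n)^{r(\beta)})$.

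(b) Apply (A.6) with $h^{2\beta+2m+1}=cn^{-1}\log n$, where $8c\|\psi\|_2^2<\rho-r(\beta)$. The last term of (A.6) is $o(h^\beta)$. Hence $R_1\ge h^\beta/2$ for large $n$. ■

**Proof of Theorem 6.** Put $Y_j=h^{-m-1}M^{(m)}((x-X_j)/h)$. Since $f$ is bounded and continuous and $EY_j=O(1)$,

$$h^{2m+1}\operatorname{Var}Y_j\to f(x)\|M^{(m)}\|_2^2,\qquad E|Y_j-EY_j|^3=O(h^{-3m-2}).$$

The Lyapunov ratio is $O((nh)^{-1/2})$, so the estimator centered at its mean has the stated limit. Moreover, $(nh^{2m+1})^{1/2}B_h(x)\to0$. This follows from Theorem 2(a) in case (i) and from Theorem 2(b) in case (ii). ■

**Proof of Theorem 7.** (a) Here $F(z)$ is a nonzero polynomial times $2^{z/2}\Gamma((z+1)/2)$, so it has finitely many zeros. By Theorem 1(b), it suffices to show that $P_7$ has infinitely many zeros in $0<\sigma<\delta$. We use Bohr's device of vertical translation.

Write $1716\,P_7(z)=U_1+3^zU_2$, where

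$$U_1=3003-2002w-364w^2+91\cdot5^z+7^z,\qquad U_2=1001-14w,\qquad w=2^z.$$

Let $P^*$ be obtained by replacing $w$ with $e^{i\alpha}2^z$ and $3^z$ with $e^{i\alpha'}3^z$. At $z=0$, the pair $(|U_1|,|U_2|)$ equals $(729,987)$ for $\alpha=0$ and $(4733,1015)$ for $\alpha=\pi$.

By continuity, for any sufficiently small $\sigma_0\in(0,\delta)$ some $\alpha$ gives $|U_1|=3^{\sigma_0}|U_2|$ at $z=\sigma_0$. A suitable $\alpha'$ then gives $P^*(\sigma_0)=0$. By Kronecker's theorem there are $y_j\to\infty$ such that

$$(2^{iy_j},3^{iy_j},5^{iy_j},7^{iy_j})\to(e^{i\alpha},e^{i\alpha'},1,1).$$

Thus $P_7(\cdot+iy_j)\to P^*$ locally uniformly. By Hurwitz's theorem, $P_7$ has zeros at points $\sigma_0+iy_j+o(1)$.

(b) Let $\phi_M$ be the Fourier transform of $M$. By (A.1), integration by parts and analytic continuation,

$$F(z)=\frac{\gamma(z)}zA(z),\qquad A(z)=-\int_0^\infty\phi_M'(\omega)\,\omega^{-z}d\omega.$$

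The integrand is supported in a compact subset of $(0,\infty)$. So $A$ is entire of exponential type, and $A(0)=1$. By Jensen's formula, $F$ has at most $C_MT$ nonreal zeros with $\sigma>0$ and $|z|\le T$, for $T\ge1$.

We use the following theorem of Jessen (see Jessen & Tornehave, 1945). The limit

$$J(\sigma)=\lim_{T\to\infty}\frac1{2T}\int_{-T}^T\log|P_k(\sigma+iy)|\,dy$$

exists and is convex. If $J$ is differentiable at $\sigma_1<\sigma_2$, the number of zeros of $P_k$ with $\sigma_1<\sigma<\sigma_2$ and $|y|<T$, counted with multiplicity, is

$$\frac T\pi\big[J'(\sigma_2)-J'(\sigma_1)\big]+o(T).$$

A convex function lies above its asymptotes. Those of $J$ come from the first and last terms of $P_k$, so

$$J(\sigma)\ge\log(2\lambda_{k,1})\ge0,\qquad J(\sigma)\ge\sigma\log k-k\log4.$$

For upper bounds, note that

$$|\lambda_{k,s}|=\prod_{j=1}^s\Big(1-\frac{2j-1}{k+j}\Big)\le e^{-s^2/(2k)}.$$

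This gives $J(0)\le\log(2k)$. By concavity of the logarithm, it also gives

$$J(2)\le\tfrac12\log\Big(4\sum_s\lambda_{k,s}^2s^4\Big)\le\tfrac54\log k+C.$$

Choose points of differentiability $\sigma_1\in(0,1/3)$ and $\sigma_2\in(k,2k)$. Convexity yields

$$J'(\sigma_1)\le\tfrac35J(2)\le\tfrac34\log k+C,\qquad J'(\sigma_2)\ge\frac{J(\sigma_2)-J(0)}{\sigma_2}\ge\log k-C,$$

with $C$ absolute. Therefore $P_k$ has at least $(T/\pi)(\frac14\log k-C)+o(T)$ zeros with $0<\sigma<2k$ and $|y|<T$, and only finitely many of them are real.

For large $k$, and then large $T$, this number exceeds $C_M(T+2k)$. Hence $F/P_k$ has a pole with $0<\sigma<2k$, and Theorem 1(b) completes the proof. ■
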